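# SELECTIONS AND BOUNDED VARIATION OF ε-MONOTONE OPERATORS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* ε-monotonicity, ε-convexity, maximality, piecewise affine selection, bounded variation, Lipschitz hypersurface, Jung constant, dense forest.

## 1. INTRODUCTION

In finite dimension, monotonicity is a source of regularity. Minty [1] showed that the graph of a maximal monotone operator is a Lipschitz manifold, and Zajíček [2] that the points where such an operator is multivalued lie on countably many Lipschitz hypersurfaces. Alberti and Ambrosio ([3], Proposition 5.1) proved that a monotone operator $T$ on $\mathbb R^n$ has locally bounded variation inside its domain. On a cube $Q$ of side $r$ their estimate reads, after rescaling,

$$|DT|(Q)\le C\,r^{n-1}\operatorname{diam}T(Q).\tag{1.1}$$

In their study of the limiting Fréchet ε-subdifferential $\hat\partial_\varepsilon f$, Jofré, Luc and Théra [4] called an operator *ε-monotone* when

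$$\langle p-q,x-y\rangle\ge-2\varepsilon\|x-y\|\qquad\text{for all }p\in T(x),\ q\in T(y).$$

The maximal ε-monotone operators exhibited in [4] all have the form $A+\varepsilon B^*$ with $A$ monotone, and so they inherit regular selections from $A$. On the real line, Páles [5] showed that the associated ε-convex functions are Lipschitz perturbations of convex ones. In the plane, however, an ε-monotone map can be at distance 1 from every monotone map, however small ε is (Remark 2.5).

Local boundedness and surjectivity theorems have been obtained for larger classes by Iusem *et al.* [6] and Alizadeh *et al.* [7]. The finer results known to us concern an error which vanishes at small scales, as for the submonotone maps of Spingarn [8]; see Alberti *et al.* [9] and Duda and Zajíček [10] on the singular sets of semiconvex functions.

We ask what remains of the theorem of Alberti and Ambrosio when $\varepsilon>0$ is fixed. Every map into a set of diameter $2\varepsilon$ is ε-monotone, so not all selections can be regular. Does a maximal ε-monotone operator have at least one selection of bounded variation? Does (1.1) hold up to a uniform error of order ε? We have not found these questions in the literature. We answer both affirmatively, for every norm on $\mathbb R^n$.

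In Section 3 we prove that a maximal ε-monotone operator has a *piecewise affine* selection on each cube in the interior of its domain. The pieces are finite in number and are bounded by Lipschitz hypersurfaces. If the range has finite diameter $M$, the operator contains $S+\delta B^*$, where $S$ is piecewise constant and δ is of order $\varepsilon(\varepsilon/M)^{n-1}$. This order is optimal.

In Section 4 we show that an ε-monotone operator which is defined and bounded on a cube lies, almost everywhere, within $(1+\theta)J\varepsilon$ of a piecewise constant map whose variation obeys the bound (1.1). Here $\theta>0$ is arbitrary, the constant in (1.1) depends on θ but not on ε, and $J$ is the Jung constant of the dual norm. The number $J$ cannot be lowered.

Section 5 deals with locally Lipschitz ε-convex functions. On cubes, $\hat\partial_\varepsilon f$ is within $O(\varepsilon)$ of a piecewise constant map which is monotone up to any prescribed small angle. In contrast, it need not be close to any *gradient* of bounded variation.

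Several ideas are borrowed. The use of cones goes back to [2], Lemma 2.3 refines the computation of Debrunner and Flor [11], and the counting in Section 4 is a discrete form of Minty's change of variables. Distant points are treated in Theorem 3.3 by the convexity argument behind the Lipschitz continuity of the Fenchel ε-subdifferential (Hiriart-Urruty [12]). Uniform approximation by functions of controlled variation has a precedent in the work of Garnett on harmonic functions ([13], Chap. VIII).

## 2. CONES AND ε-MONOTONE OPERATORS: NOTATION AND BASIC FACTS

We write $X$ for $\mathbb R^n$ with an arbitrary norm $\|\cdot\|$, and $X^*$ for $\mathbb R^n$ with the dual norm. The closed unit balls are $B$ and $B^*$, and $|\cdot|$ is the Euclidean norm. Cubes are closed, and $|DS|(Q)$ is the total variation of $S$ in the interior of $Q$. A *Lipschitz hypersurface* is the graph, in some orthonormal coordinates, of a Lipschitz function on $\mathbb R^{n-1}$. We always assume $\varepsilon>0$.

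The domain and graph of $T:X\rightrightarrows X^*$ are denoted by $D(T)$ and $G(T)$. Put

$$g_{y,q}(x,p):=\langle q-p,y-x\rangle+2\varepsilon\|y-x\|.$$

An ε-monotone operator is *maximal* if it has no proper ε-monotone extension. In that case, $p\in T(x)$ if and only if $g_{y,q}(x,p)\ge0$ for all $(y,q)\in G(T)$.

*Definition 2.1.* A map $S$, defined on a cube or on $X$, is *piecewise affine* (respectively, *piecewise constant*) if its domain has a finite partition into sets on which $S$ is affine (respectively, constant), and the boundaries of these sets lie in a finite union of Lipschitz hypersurfaces.

The pieces have locally finite perimeter, so $S$ has bounded variation on cubes. If $S$ is piecewise constant, $|DS|(Q)$ is the integral of the jump $|S^+-S^-|$ over the jump set, with respect to the Hausdorff measure $\mathcal H^{n-1}$ ([14], Chaps 3 and 4).

Given a nonempty open convex cone $K$, we call a set $V$ *$K$-stable* if $V+K\subset V$. Unions of $K$-stable sets are $K$-stable, and the complement of a $K$-stable set is $(-K)$-stable. For $\xi\in X^*$ and $0<a<\|\xi\|$, we use the nonempty open convex cone

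$$K(\xi,a):=\{v\in X\mid\langle\xi,v\rangle>a\|v\|\}.$$

**LEMMA 2.2.** (i) If $V$ is $K$-stable, then $\operatorname{int}V=V+K$, and $\partial V$ lies in a Lipschitz hypersurface whose Lipschitz constant depends only on $K$.

(ii) Let $0<a<a'$. There are finitely many nonempty open convex cones $K_j$, depending only on $X$ and $a'/a$, such that every $K(\xi,a)$ with $\|\xi\|\ge a'$ contains one of them.

*Proof.* (i) The set $V+K$ is open and contained in $V$. If $x\in\operatorname{int}V$ and $v\in K$, then $x-tv\in V$ for small $t>0$, so $x\in V+K$.

Since $K$ is open, $\overline V+K=V+K$. Thus no two points of $\partial V$ differ by an element of $K$. As $K$ contains a circular cone, $\partial V$ is a Lipschitz graph over a subset of the hyperplane orthogonal to its axis. This graph extends to the whole hyperplane.

(ii) We may suppose $\|\xi\|=a'$. Take a finite $\frac{a'-a}2$-net $\{\xi_j\}$ in the sphere of radius $a'$, and put $K_j:=K(\xi_j,\frac{a+a'}2)$. ■

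**LEMMA 2.3.** Let $T$ be ε-monotone, and let $(y_i,q_i)$ be finitely many points of $G(T)$. Let $\lambda_i\ge0$, $\sum\lambda_i=1$ and $\bar q:=\sum\lambda_iq_i$. Then, for every $x\in X$,

$$\sum_i\lambda_i\,g_{y_i,q_i}(x,\bar q)\ge2\varepsilon\sum_i\lambda_i^2\|y_i-x\|.\tag{2.1}$$

*Proof.* Using $\|y_i-y_j\|\le\|y_i-x\|+\|y_j-x\|$, we obtain

$$\sum_i\lambda_i\langle q_i-\bar q,y_i-x\rangle=\sum_{i<j}\lambda_i\lambda_j\langle q_i-q_j,y_i-y_j\rangle\ge-2\varepsilon\sum_i\lambda_i(1-\lambda_i)\|y_i-x\|.\qquad■$$

The following facts are of a familiar kind (compare [6, 7, 11]).

**PROPOSITION 2.4.** Let $T$ be ε-monotone.

(i) $T$ is bounded on compact subsets of $\operatorname{int}D(T)$.

(ii) If the range of $T$ lies in $\rho B^*$, then $T$ has a maximal ε-monotone extension which is everywhere defined and has its range in $(\rho+2\varepsilon)B^*$.

*Proof.* (i) Given $x_0\in\operatorname{int}D(T)$, choose $t>0$ and finitely many $(y_i,q_i)\in G(T)$ with $x_0+2tB\subset\operatorname{conv}\{y_i\}$. If $\|x-x_0\|\le t$ and $p\in T(x)$, then

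$$t\|p\|\le\max_i\langle p,y_i-x\rangle\le\max_i(\|q_i\|+2\varepsilon)\|y_i-x\|.$$

(ii) Fix $x$. By (2.1) and the minimax theorem, any finite number of the inequalities $g_{y,q}(x,p)\ge0$, $(y,q)\in G(T)$, have a common solution $p\in\rho B^*$. By compactness, they all do. Zorn's lemma therefore gives an everywhere defined ε-monotone extension with range in $\rho B^*$.

Let $(x,p)$ lie in the graph of a maximal extension of the latter. Testing at $x+u$, with $\|u\|=1$, gives $\langle p,u\rangle\le\rho+2\varepsilon$. ■

*Remark 2.5.* Our questions cannot be reduced to the monotone case. In the Euclidean plane, let φ equal 0 at even integers and ε at odd integers, and be affine in between. Put $u(x):=e_2$ if $x_2\ge\varphi(x_1)$, and $u(x):=-e_2$ otherwise. Since φ is ε-Lipschitz, $u$ is ε-monotone.

Let $z_k:=(k,\varepsilon/3)$ for even $k$ and $z_k:=(k,2\varepsilon/3)$ for odd $k$. Suppose that $A=(A_1,A_2)$ is monotone and $|A-u|\le d<1$ at these points. Then

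$$A_1(z_{k+1})-A_1(z_k)\ge2(1-d)\varepsilon/3\qquad\text{for all }k,$$

which contradicts $|A_1(z_k)|\le d$.

## 3. PIECEWISE AFFINE SELECTIONS

Proposition 2.4 uses only the sign of the right-hand side of (2.1). Its size shows that all the inequalities $g_{y,q}\ge0$ can be satisfied with a margin, which is impossible in general when $\varepsilon=0$.

**PROPOSITION 3.1.** Let $T$ be ε-monotone, $x\in X$ and $0<R\le\infty$. Suppose that $x+RB\subset D(T)$ and $\operatorname{diam}T(x+RB)\le M<\infty$, where $x+\infty B:=X$. Put

$$c:=\frac{2\varepsilon}{(n+1)^{n+1}}\Big(2+\frac M{2\varepsilon}\Big)^{1-n}.\tag{3.1}$$

Then there exists $p\in X^*$ such that

$$g_{y,q}(x,p)\ge c\min\{\|y-x\|,R\}\qquad\text{for all }(y,q)\in G(T).\tag{3.2}$$

*Proof.* By translation and scaling, we may assume that $x=0$, $0\in T(0)$ and $2\varepsilon=1$. For $(y,q)\in G(T)$ put $b(y,q):=\langle q,y\rangle+\|y\|$. Then

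$$b(y,q)\ge0,\qquad\text{and}\qquad b(y,q)\le(M+1)\|y\|\ \text{ if }\|y\|\le R.\tag{3.3}$$

We seek a point common to the half-spaces

$$\{p\mid\langle p,y\rangle\le b(y,q)-c\min\{\|y\|,R\}\},\qquad(y,q)\in G(T),\ y\ne0.$$

Finitely many of them already have a bounded intersection. Suppose that there is no common point. Compactness, Helly's theorem and Farkas' lemma then give points $(y_i,q_i)\in G(T)$ and weights $\lambda_0\ge\dots\ge\lambda_m>0$, with $1\le m\le n$, such that

$$\sum_i\lambda_iy_i=0,\qquad\Sigma:=\sum_i\lambda_ib(y_i,q_i)<c\sum_i\lambda_i\min\{\|y_i\|,R\}.\tag{3.4}$$

We use the following consequence of (2.1). If at most $n+1$ points $(z_i,z_i^*)\in G(T)$ and positive weights $\mu_i$ satisfy $\sum\mu_iz_i=0$, and $\mu_k$ is a largest weight, then

$$\mu_k\|z_k\|\le(n+1)\sum_i\mu_ib(z_i,z_i^*).\tag{3.5}$$

Put $W_k:=\sum_{i<k}\lambda_i\|y_i\|$. By (3.5), $W_1\le(n+1)\Sigma$.

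Suppose that $1\le k<m$ and $W_k\le\lambda_kR$. The point $z:=\lambda_k^{-1}\sum_{i<k}\lambda_iy_i$ has norm at most $W_k/\lambda_k\le R$, so it belongs to $D(T)$. Replace the first $k$ points by a single point $(z,z^*)\in G(T)$ of weight $\lambda_k$. The weighted sum of the points is still zero, and $\lambda_k$ is now a largest weight. By (3.3) and (3.5),

$$W_{k+1}-W_k=\lambda_k\|y_k\|\le(n+1)\big(\Sigma+(M+1)W_k\big).\tag{3.6}$$

Now let $k$ be the first index in $\{1,\dots,m\}$ with $W_k>\lambda_kR$, or let $k=m$ if there is none. With $\kappa:=(n+1)(M+2)$, induction using (3.6) gives

$$W_k\le(n+1)\kappa^{k-1}\Sigma\le(n+1)\kappa^{n-1}\Sigma.$$

For $i\ge k$ we have $\lambda_i\min\{\|y_i\|,R\}\le W_k$. In the first case this follows from $\lambda_i\le\lambda_k$, and in the second from $\lambda_my_m=-\sum_{i<m}\lambda_iy_i$. Hence

$$\sum_i\lambda_i\min\{\|y_i\|,R\}\le(n+1)W_k\le(n+1)^2\kappa^{n-1}\Sigma=\Sigma/c,$$

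contrary to (3.4). ■

The next lemma converts a margin into a regular boundary.

**LEMMA 3.2.** Let $G\subset X\times X^*$, $p_0\in X^*$ and $0<\gamma<\varepsilon$. There is a set $F\subset X$, whose boundary lies in finitely many Lipschitz hypersurfaces, such that for all $x\in X$ and $p\in p_0+\gamma B^*$:

(i) if $x\in F$, then $g_{y,q}(x,p)\ge0$ for all $(y,q)\in G$;

(ii) if $g_{y,q}(x,p)\ge3\gamma\|y-x\|$ for all $(y,q)\in G$, then $x\in F$.

*Proof.* Let $F$ be the complement of the union of the sets

$$y+K(q-p_0,2\varepsilon-2\gamma),\qquad(y,q)\in G,\quad\|q-p_0\|\ge2\varepsilon-\gamma.$$

By Lemma 2.2(ii), this union can be regrouped into finitely many sets, each stable under a cone. Lemma 2.2(i) gives the assertion on $\partial F$.

If $x\in F$, then $\langle q-p_0,x-y\rangle\le(2\varepsilon-\gamma)\|x-y\|$ for every $(y,q)\in G$, and (i) follows. The hypothesis of (ii) gives $\langle q-p_0,x-y\rangle\le(2\varepsilon-2\gamma)\|x-y\|$ for every $(y,q)\in G$, so that $x\in F$. ■

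**THEOREM 3.3.** Let $T:X\rightrightarrows X^*$ be maximal ε-monotone, and let $Q\subset\operatorname{int}D(T)$ be a cube. Then there is a piecewise affine map $S$ with $S(x)\in T(x)$ for every $x\in Q$. In particular, $T$ has a selection of bounded variation on $Q$.

*Proof.* Choose $0<R<\infty$ with $Q+RB\subset\operatorname{int}D(T)$, and put $M:=\operatorname{diam}T(Q+RB)<\infty$. With $c\le\varepsilon/2$ given by (3.1), put

$$\gamma:=\frac c3,\qquad s:=\frac c{4(M+2\varepsilon)}.$$

Let $\mathcal C$ be the set of all $(x,p)\in Q\times X^*$ satisfying (3.2). It is closed, and it lies in $G(T)$ by maximality. Hence it is compact. By Proposition 3.1, it projects onto $Q$.

Fix $(x_0,p_0)\in\mathcal C$. Take an $n$-simplex $\Delta\subset x_0+\frac R2B$ with $x_0$ in its interior. At each vertex $x_j$ choose $p_j\in T(x_j)$. On the smaller simplex $U:=(1-s)x_0+s\Delta$, define an affine map $a$ by

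$$a\big((1-s)x_0+sx_j\big):=(1-s)p_0+sp_j,\qquad j=1,\dots,n+1.$$

Then $\|a(x)-p_0\|\le sM\le\gamma$ on $U$.

Consider first a point $(y,q)\in G(T)$ with $\|y-x_0\|>R/2$. We can write

$$g_{y,q}(x,p)=\ell(x,p)+\langle p-p_0,x-x_0\rangle+2\varepsilon\big(\|y-x\|-\|y-x_0\|\big),$$

where $\ell$ is affine in $(x,p)$. When $\|p-p_0\|\le M$, the sum of the last two terms has modulus at most $(M+2\varepsilon)\|x-x_0\|$. Consequently,

$$\ell(x_0,p_0)\ge cR/2,\qquad\ell(x_j,p_j)\ge-(M+2\varepsilon)R/2.$$

It follows that, for every $x\in U$,

$$g_{y,q}(x,a(x))\ge\tfrac R2\big((1-s)c-2s(M+2\varepsilon)\big)\ge0.\tag{3.7}$$

To treat the remaining points, apply Lemma 3.2 to $G:=\{(y,q)\in G(T)\mid\|y-x_0\|\le R/2\}$, obtaining a set $F$. By part (i), (3.7) and maximality,

$$a(x)\in T(x)\qquad\text{for all }x\in F\cap U.$$

If $(x,p)\in\mathcal C$ lies in the neighbourhood $U\times(p_0+\gamma B^*)$ of $(x_0,p_0)$, then $\|y-x\|\le R$ for all $(y,q)\in G$. Thus (3.2) and part (ii) give $x\in F\cap U$.

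Finitely many such neighbourhoods cover $\mathcal C$, so the corresponding sets $F\cap U$ cover $Q$. Order these sets, and define $S(x)$ by the affine map attached to the first one containing $x$. ■

### 3.1. *Operators with bounded range*

When the range is bounded, constant pieces suffice and a whole ball can be selected.

**THEOREM 3.4.** Let $T:X\rightrightarrows X^*$ be maximal ε-monotone, with range of diameter at most $M<\infty$. Then there is a piecewise constant map $S:X\to X^*$ such that

$$S(x)+\delta B^*\subset T(x)\quad\text{for all }x\in X,\qquad\delta:=\frac{2\varepsilon}{3(n+1)^{n+1}}\Big(2+\frac M{2\varepsilon}\Big)^{1-n}.$$

*Proof.* By Proposition 2.4(ii), $D(T)=X$. Apply Lemma 3.2 with $G=G(T)$ and $\gamma=\delta$ to each point $p_0$ of a finite δ-net of the range.

For each $x$, Proposition 3.1 with $R=\infty$ provides a point $p$, which lies in $T(x)$ by maximality. Hence the sets $F$ cover $X$, by Lemma 3.2(ii). By Lemma 3.2(i), $p_0+\delta B^*\subset T(x)$ on the set attached to $p_0$. We conclude as in Theorem 3.3. ■

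The exponent $n-1$ is optimal for every norm, even for a single value of $T$.

**PROPOSITION 3.5.** For each $M\ge16\varepsilon$ there is a maximal ε-monotone operator $T$ on $X$, with range of diameter at most $M$, such that $T(0)$ contains no ball of radius larger than $2\varepsilon(8\varepsilon/M)^{n-1}$.

*Proof.* Assume $2\varepsilon=1$ and put $m:=M/4\ge2$. Take an Auerbach basis $u_0,\dots,u_{n-1}$, so that these vectors and their biorthogonal functionals $u_k^*$ all have norm one. Put

$$v:=\sum_{k<n}m^ku_k,\qquad w:=\|v\|\in[m^{n-1},2m^{n-1}],\qquad u_n:=-v/w,$$

$$q_0:=0,\qquad q_k:=mu_{k-1}^*-u_k^*\quad(0<k<n),\qquad q_n:=wm^{1-n}u_{n-1}^*.$$

Then $\|q_j\|\le m+1$. Moreover, $\langle q_i,u_j\rangle=0$ for $i<j$, and $\langle q_j,u_j\rangle=-1$ for $j\ge1$.

Let $\tau:=m^{1-n}/2$, and consider the $n+1$ points $(t^ju_j,(1-\tau)q_j)$. For $i<j$,

$$\frac{(1-\tau)\langle q_j-q_i,t^ju_j-t^iu_i\rangle}{\|t^ju_j-t^iu_i\|}\longrightarrow-(1-\tau)\qquad\text{as }t\to\infty.$$

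So these points form an ε-monotone graph when $t$ is large. By Proposition 2.4(ii), it has a maximal extension $T$ whose range has diameter at most $2m+4\le M$.

If $p+\rho B^*\subset T(0)$, then

$$\langle p,u_0\rangle+\rho\le1,\qquad\langle p,u_j\rangle+\rho\le\tau\quad(1\le j\le n).$$

Add these inequalities with weights $1,m,\dots,m^{n-1},w$, whose sum $W$ is at least $2m^{n-1}$. The terms in $p$ cancel, leaving $\rho\le1/W+\tau\le m^{1-n}$. ■

*Remark 3.6.* When the range is unbounded, all values may have empty interior. In the Euclidean plane, with $2\varepsilon=1$, let $u(x):=(0,x_2-2\sqrt{|x_1|})$. Then

$$\langle u(x)-u(y),x-y\rangle\ge-\big(\sqrt{|x_1|}-\sqrt{|y_1|}\big)^2\ge-|x-y|.$$

Let $T$ be a maximal ε-monotone extension of $u$, and let $p\in T(x)$. Testing at $y=(\pm t^2,t)$ gives $\mp p_1t^2+O(t)\ge0$ as $t\to\infty$. Hence $p_1=0$.

Adding the skew map $x\mapsto(x_2,-x_1)$ preserves maximal ε-monotonicity, and every selection of the sum has first coordinate $x_2$. Thus "affine" cannot be replaced by "constant" in Theorem 3.3.

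## 4. ε-MONOTONICITY AND BOUNDED VARIATION

The constructions of Section 3 give no control that is uniform as $\varepsilon\to0$. We now obtain such control at the cost of an error of order ε. Maximality is no longer needed.

The *Jung constant* $J$ of $X^*$ is the least number such that every subset of $X^*$ of diameter 2 lies in a closed ball of radius $J$. One has $1\le J\le2$, and $J=\sqrt{2n/(n+1)}$ for the Euclidean norm.

**THEOREM 4.1.** Let $T$ be ε-monotone, let $Q\subset D(T)$ be a cube of side $r$, and suppose that $M:=\operatorname{diam}T(Q)<\infty$. For each $\theta\in(0,1]$ there is a piecewise constant map $S:Q\to X^*$ such that

$$T(x)\subset S(x)+(1+\theta)J\varepsilon B^*\tag{4.1}$$

for all $x\in Q$ outside a finite union of Lipschitz hypersurfaces, and

$$|DS|(Q)\le Cr^{n-1}M.\tag{4.2}$$

If $G(T)$ is closed, then also

$$\int_{\{x\in Q\,\mid\,\operatorname{diam}T(x)\ge2(1+\theta)\varepsilon\}}\operatorname{diam}T(x)\,d\mathcal H^{n-1}(x)\le Cr^{n-1}M.\tag{4.3}$$

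The constant $C$ depends only on $X$ and θ.

*Proof.* Restrict $T$ to $Q$, close its graph, and replace each value by its convex hull. This preserves ε-monotonicity and $M$. We may therefore assume that $T$ has compact graph and convex values. If $M\le2\varepsilon$, a constant map will do and the set in (4.3) is empty. So let $M>2\varepsilon$.

*Step 1: separation.* Put $h:=\theta\varepsilon/3$, and let $N$ be a maximal $h$-separated subset of $T(Q)$. For $p\in N$, consider the closed sets

$$E_p:=\{x\in Q\mid\operatorname{dist}(p,T(x))\le h\}\ \subset\ Z_p:=\{x\in Q\mid\operatorname{dist}(p,T(x))\le4\varepsilon\}.$$

Call $p,q\in N$ *distant* if $\|p-q\|\ge2\varepsilon+3h$, and in that case put $K_{pq}:=K(q-p,2\varepsilon+2h)$. For $x\in E_p$ and $y\in E_q$, ε-monotonicity gives

$$\langle q-p,x-y\rangle\le(2\varepsilon+2h)\|x-y\|.$$

Thus $E_p$ does not meet $E_q+K_{pq}$.

Order $N$ arbitrarily. For distant $p<q$, put $U_{pq}:=E_q+K_{pq}$ and $U_{qp}:=X\setminus U_{pq}$. For every distant pair, taken in either order, $U_{pq}$ is $K_{pq}$-stable and

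$$E_q\subset\overline{U_{pq}},\qquad E_p\cap\operatorname{int}U_{pq}=\emptyset,\qquad U_{pq}\cup U_{qp}=X.\tag{4.4}$$

Using Lemma 2.2(ii), assign to each ordered distant pair a cone $K_j\subset K_{pq}$ from a finite family depending only on $X$ and θ. For fixed $p$, let $V_{pj}$ be the union of the sets $U_{pq}$ to which $K_j$ is assigned. Put

$$F_p:=X\setminus\bigcup_jV_{pj},\qquad\Gamma_p:=\bigcup_j\partial V_{pj},\qquad\Gamma:=\bigcup_{p\in N}\Gamma_p.$$

Then $\partial F_p\subset\Gamma_p$. Each $V_{pj}$ is $K_j$-stable, so Lemma 2.2(i) gives

$$\mathcal H^{n-1}(\Gamma_p\cap Q')\le Cl^{n-1}\qquad\text{for every cube }Q'\text{ of side }l.\tag{4.5}$$

The same lemma shows that $\operatorname{int}V_{pj}=V_{pj}+K_j$ is the union of the interiors of the corresponding sets $U_{pq}$. It therefore misses $E_p$. Together with (4.4), this yields:

(a) $E_p\setminus\Gamma_p\subset F_p$;

(b) $F_p\cap F_q=\emptyset$ if $p,q$ are distant;

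(c) $E_p\cap E_q\subset\Gamma_p$ if $p,q$ are distant.

*Step 2: definition of $S$.* For $x\in Q\setminus\Gamma$, put $N(x):=\{p\in N\mid x\in F_p\}$. This set is locally constant in $x$. By (a) and (b),

$$T(x)\subset N(x)+hB^*,\qquad\operatorname{diam}N(x)\le2\varepsilon+3h.$$

In particular, $x\in Z_p$ whenever $p\in N(x)$.

Let $S(x)$ be the centre of a ball of radius $J(\varepsilon+3h/2)$ containing $N(x)$, chosen to depend only on the set $N(x)$. Give $S$ any fixed value on $Q\cap\Gamma$. Then $S$ is piecewise constant, and (4.1) holds off Γ.

*Step 3: the jumps.* For $x\in Q$, put

$$\nu(x):=\#\{p\in N\mid x\in\Gamma_p\cap Z_p\},\qquad L(x):=\operatorname{diam}T(x).$$

We claim that

$$L(x)\ge2(1+\theta)\varepsilon\quad\Longrightarrow\quad L(x)\le8\varepsilon\nu(x).\tag{4.6}$$

Under the hypothesis, $x\in E_p\cap E_q$ for some distant pair, so $\nu(x)\ge1$ by (c). This settles the case $L(x)\le8\varepsilon$.

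Suppose that $L(x)>8\varepsilon$, and take any $p$ with $x\in E_p$. Some point of $T(x)$ is at distance more than $4\varepsilon$ from $p$. Hence $x\in E_q$ for some $q$ distant from $p$, and $p$ is counted in $\nu(x)$ by (c). The balls of radius $h$ about these points $p$ cover $T(x)$, which contains a segment of length $L(x)$. Thus $L(x)\le2h\nu(x)$, and (4.6) follows.

Now let $x\in\operatorname{int}Q$ be a jump point of $S$. There are sequences $x_k^\pm\to x$ in $Q\setminus\Gamma$ along which $S=S^\pm(x)$ and the sets $N(x_k^\pm)$ are constant. These two sets differ, so some $p$ belongs to exactly one of them. Then $x\in\partial F_p\cap Z_p$, and therefore $\nu(x)\ge1$.

By (4.1) and compactness of the graph, both $S^\pm(x)$ lie within $4\varepsilon$ of $T(x)$. Using (4.6) when $L(x)>4\varepsilon$, we obtain

$$\|S^+(x)-S^-(x)\|\le L(x)+8\varepsilon\le16\varepsilon\nu(x).$$

Both (4.2) and (4.3) will thus follow from

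$$\int_Q\nu\,d\mathcal H^{n-1}\le Cr^{n-1}M/\varepsilon.\tag{4.7}$$

*Step 4: counting.* Divide $Q$ into $k^n$ cubes of side $l:=r/k$, where $k:=\lceil M/\varepsilon\rceil$. Let $\mathcal I$ be the set of pairs $(p,Q')$ such that $p\in N$ and $Z_p$ meets the small cube $Q'$. By (4.5), the left-hand side of (4.7) is at most $Cl^{n-1}\#\mathcal I$. It is enough to show that $\#\mathcal I\le Ck^n$.

For each pair, choose $x\in Q'$ and $x^*\in T(x)$ with $\|x^*-p\|\le4\varepsilon$. Associate with the pair the point

$$z:=x/l+x^*/\varepsilon\in\mathbb R^n.$$

All these points lie in a set of diameter at most $Ck$.

Suppose that two pairs, with data $(x,x^*,z)$ and $(\tilde x,\tilde x^*,\tilde z)$, satisfy $|z-\tilde z|\le\sqrt n$. For $\xi:=(x-\tilde x)/l$, ε-monotonicity gives

$$|\xi|^2=\langle z-\tilde z,\xi\rangle-\varepsilon^{-1}\langle x^*-\tilde x^*,\xi\rangle\le\sqrt n\,|\xi|+2\|\xi\|.$$

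Hence $|x-\tilde x|\le Cl$, and then $|x^*-\tilde x^*|\le C\varepsilon$. Since $N$ is $h$-separated, one pair leaves at most $C$ possibilities for the other. Each unit cube of $\mathbb R^n$ therefore receives at most $C$ pairs, and $\#\mathcal I\le Ck^n$. ■

**PROPOSITION 4.2.** For every $\rho<J\varepsilon$ there is a bounded measurable ε-monotone map $u:X\to X^*$ with the following property. On no cube does a map $S$ of bounded variation satisfy $\|u-S\|\le\rho$ almost everywhere.

*Proof.* By the definition of $J$ and compactness, there is a finite set $P\subset X^*$ of diameter at most $2\varepsilon$ which lies in no ball of radius ρ. Partition $\mathbb R$ into measurable sets $I_p$, $p\in P$, each meeting every interval in positive measure. Put $u(x):=p$ when $x_1\in I_p$. This map is ε-monotone.

Suppose that $S$ exists. On almost every line parallel to $e_1$ through the cube, $S$ agrees almost everywhere with a function of bounded variation. Any one-sided limit of this function is within ρ of every point of $P$, a contradiction. ■

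*Remark 4.3.* A monotone operator is ε-monotone for every $\varepsilon>0$. Letting $\varepsilon\to0$ in Theorem 4.1 recovers (1.1), by lower semicontinuity of the variation. Estimate (4.3) is a counterpart, for fixed ε, of the bound in [9] on the singular set of codimension one.

## 5. THE CASE OF ε-CONVEX FUNCTIONS

Following [4], a function $f$ is *ε-convex* if

$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\varepsilon\lambda(1-\lambda)\|x-y\|$$

for all $x,y\in X$ and $\lambda\in[0,1]$. For locally Lipschitz $f$, Proposition 2.9 of [4] gives

$$\hat\partial_\varepsilon f(x)=\partial f(x)+\varepsilon B^*,\tag{5.1}$$

where $\partial f$ is the limiting subdifferential, which is nonempty-valued and locally bounded. If $f$ is also ε-convex, then Lemma 3.5 of [4] and a passage to the limit give

$$f(y)\ge f(x)+\langle p,y-x\rangle-2\varepsilon\|y-x\|\qquad\text{for all }p\in\hat\partial_\varepsilon f(x),\ y\in X.\tag{5.2}$$

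Thus $\hat\partial_\varepsilon f$ is $2\varepsilon$-monotone, and Theorem 4.1 applies to it. If a larger multiple of ε is allowed as the error, one can find a piecewise constant approximation which is nearly monotone. We take its values in a *dense forest*.

**THEOREM 5.1.** (Solomon and Weiss [15]) There is a uniformly discrete set $Y\subset\mathbb R^n$ with the following property. For each $\tau>0$ there exists $L$ such that every segment of length $L$ passes within τ of $Y$.

**THEOREM 5.2.** Let $f:X\to\mathbb R$ be locally Lipschitz and ε-convex, let $Q$ be a cube, and let $0<\eta<1$. There is a piecewise constant map $S:Q\to X^*$ such that, for all $x,y\in Q$,

$$\operatorname{dist}(S(x),\hat\partial_\varepsilon f(x))\le C\varepsilon,$$

$$\langle S(x)-S(y),x-y\rangle\ge-\eta\,\|S(x)-S(y)\|\,\|x-y\|.\tag{5.3}$$

The constant $C$ depends only on $X$ and η.

*Proof.* We may assume $\varepsilon=1$. Dilating $Y$, we obtain a $(6/\eta)$-separated set $N\subset X^*$ and a number $L\ge1$ such that every segment of length $L$ passes within $1/2$ of $N$. Let $N_0$ be the finite set of points of $N$ within $2L$ of $\hat\partial_1f(Q)$.

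Take a cube $Q'$ containing $Q$ in its interior. For $x\in Q$ and $q\in X^*$, put

$$f_q(x):=\min_{y\in Q'}\{f(y)+\langle q,x-y\rangle+3\|x-y\|\}\le f(x).$$

This expression is concave in $q$, and $f_q-\langle q,\cdot\rangle$ is 3-Lipschitz. By (5.2), $f_q(x)=f(x)$ whenever $q\in\hat\partial_1f(x)+B^*$. On the other hand, if $f_q(x)=f(x)$, then $q$ is a Fréchet 3-subgradient at $x$. In that case $q\in\hat\partial_1f(x)+2B^*$ by (5.1).

Order $N_0$, and let $S(x)$ be the first maximizer of $q\mapsto f_q(x)$ on $N_0$. For distinct $q,q'\in N_0$, the sets $\{f_q>f_{q'}\}$ and $\{f_q\ge f_{q'}\}$ are the traces on $Q$ of $K(q-q',6)$-stable sets. Hence $S$ is piecewise constant.

Adding the two inequalities which express maximality at $x$ and at $y$ gives

$$\langle S(x)-S(y),x-y\rangle\ge-6\|x-y\|.$$

Since $N$ is $(6/\eta)$-separated, (5.3) follows.

Finally, suppose that $q:=S(x)$ is at distance more than $2L$ from $\hat\partial_1f(x)$. Then $f_q(x)<f(x)$. Choose $p\in\hat\partial_1f(x)$, and consider the segment of length $L$ which starts at $p$ and points towards $q$. Some $q'\in N_0$ lies within $1/2$ of it. We can write

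$$q'=(1-s)p'+sq,\qquad0\le s\le\tfrac12,\quad\|p'-p\|\le1.$$

By concavity, $f_{q'}(x)\ge(1-s)f(x)+sf_q(x)>f_q(x)$, contrary to the choice of $q$. So $C=2L$ will do. ■

The approximations in Theorems 4.1 and 5.2 cannot in general be gradients. The obstruction is the one in Uspenskii's theorem [16] on traces of functions with integrable second derivatives. We give a direct argument.

**THEOREM 5.3.** Let $X$ be the Euclidean plane and $Q:=[-5,5]^2$. For each $\varepsilon>0$ there is a Lipschitz ε-convex function $f$, which is the maximum of two $C^1$ functions, such that

$$\|\nabla f-\nabla v\|_{L^\infty(Q)}\ge1$$

for every Lipschitz function $v$ on $Q$ whose gradient has bounded variation. In particular, $f$ is not the sum of a difference of convex functions on $X$ and a function with Lipschitz constant less than 1.

*Proof.* By a theorem of Banach ([17], Chap. XII, §7), every square summable sequence is the sequence of Fourier coefficients, at the frequencies $3^k$, of a continuous real periodic function. Apply this to the sequence $1/k$, subtract the mean, integrate and rescale. We obtain a $2\pi$-periodic $C^1$ function φ with

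$$\varphi(0)=0,\qquad|\varphi'|\le\min\{\varepsilon/2,1/10\},\qquad\sum_{k\ge1}3^k|\hat\varphi(3^k)|=\infty.\tag{5.4}$$

Put $f(x):=|x_2-\varphi(x_1)|$. It is the maximum of two $(\varepsilon/2)$-Lipschitz perturbations of linear functions, so it is ε-convex.

Suppose that $|\nabla f-\nabla v|\le1-\beta$ almost everywhere in $Q$, with $\beta>0$, and that the measure $\mu:=|D\nabla v|$ on $\operatorname{int}Q$ is finite. Then $\partial_2v\ge\beta$ almost everywhere above the graph of φ, and $\partial_2v\le-\beta$ almost everywhere below it.

For an open disc $D\subset Q$, let $\ell_D$ be the affine function having the same mean and the same mean gradient on $D$ as $v$. Two applications of the Poincaré inequality give

$$\frac1{|D|}\int_D|v-\ell_D|\le C\mu(D).$$

Suppose that $D,D'$ have radii comparable to $t$, and that their intersection contains a disc of comparable radius. Since affine functions form a finite dimensional space, it follows that

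$$|\ell_D-\ell_{D'}|\le C\big(\mu(D)+\mu(D')\big)\qquad\text{within distance }10t\text{ of }D.\tag{5.5}$$

Write $z(s):=(s,\varphi(s))$. Let $D^\pm(s,t)$ be the disc of centre $z(s)\pm te_2$ and radius $t/2$. It lies on the corresponding side of the graph, and $0.45t\le f\le1.55t$ on it. Hence the discs $D^\pm(s,(3/4)^jt)$, $j\ge0$, have bounded overlap and lie in

$$\Lambda(s,t):=\{x\mid|x_1-s|\le2f(x),\ 0<f(x)\le2t\}.$$

As $v$ is Lipschitz, the values at $z(s)$ of their affine functions tend to $v(z(s))$. Summing (5.5) along these discs gives, whenever they lie in $Q$,

$$|v(z(s))-\ell_{D^\pm(s,t)}(z(s))|\le C\mu(\Lambda(s,t)).\tag{5.6}$$

Let $|s|\le\pi$ and $0<h\le1/3$, so that all the discs used below lie in $Q$. Put $\ell:=\ell_{D^+(s,4h)}-\ell_{D^-(s,4h)}$. By (5.5) and (5.6), at each of the points $z(s-h)$, $z(s)$, $z(s+h)$ we have

$$|\ell|\le C\sum_{i=-1}^1\mu(\Lambda(s+ih,4h)).$$

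The second difference of $\ell$ at these three points equals

$$\partial_2\ell\cdot\big(\varphi(s+h)-2\varphi(s)+\varphi(s-h)\big),$$

and $\partial_2\ell\ge2\beta$. Integrating in $s$ and using Fubini's theorem, we obtain

$$\beta\int_{-\pi}^{\pi}|\varphi(s+h)-2\varphi(s)+\varphi(s-h)|\,ds\le C\int_{\{f\le8h\}}f\,d\mu.$$

For $h=3^{-k}$, the integral on the left is at least $4\pi(1-\cos1)|\hat\varphi(3^k)|$. Multiply by $3^k$ and sum over $k\ge1$. Since $\sum_k3^kf\,\mathbf 1_{\{3^kf\le8\}}\le12$, we get

$$\beta\sum_{k\ge1}3^k|\hat\varphi(3^k)|\le C\mu(\operatorname{int}Q)<\infty,$$

contrary to (5.4). The last assertion follows because gradients of convex functions have locally bounded variation. ■

*Remark 5.4.* (1) Theorem 5.2 fails for $\eta=0$. To see this, take $f(x)=|x_2-\varphi(x_1)|$ with φ as in Remark 2.5. This function is $2\varepsilon$-convex, and the argument of that remark applies when ε is small and $Q$ is large.

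(2) Three refinements are left open. We do not know whether the exact selection of Theorem 3.3 can always be made to satisfy (4.2) with a constant independent of ε. Nor do we know whether a map of bounded variation can always achieve (4.1) almost everywhere with $\theta=0$. Finally, we do not know whether an approximation satisfying (5.3), not necessarily piecewise constant, exists for every ε-monotone operator.
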